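# How Many Securities Does an Informative Market Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market is *always informative* if consensus prices reveal the likelihood of the events of interest, given the traders' pooled information, under every signal structure. Chen, Ruberry, and Wortman Vaughan showed that one event $E$ requires at least $\min(|E|,|\bar E|)-1$ securities. We determine the exact number for every partition of a finite state space into events of interest. The formula has a subset-sum term, and it is NP-hard to evaluate when the events' sizes are given in binary. For an arbitrary set of $q$ events we determine the number to within $q/2+1$. Both results follow from a geometric characterization of the sets of securities that are separable under every signal structure. We also consider a designer who knows only that the traders, however many there are, jointly identify the state. This designer needs $(1+o(1))s/\log_2 s$ securities as $s\to\infty$, where $s$ counts the states outside the largest class that the events do not tell apart.

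## 1 INTRODUCTION

The organizer of a prediction market usually knows which questions he wants answered, but not who will trade or what they know. Listing one security per question may not be enough. Traders can agree on the price of every security while together holding information that would change those prices, and additional securities are then needed to expose that information.

Chen, Ruberry, and Wortman Vaughan [5] formalized this design problem. They proved that a market is always informative on all events exactly when it is complete. They also proved that a market that is always informative on one event $E$ needs at least $\min(|E|,|\bar E|)-1$ linearly independent securities. These results leave a wide gap even for simple questions.

**Example 1.** *An election has three candidates and 300 states of the world, and each candidate wins in 100 states. The organizer wants each candidate's chance of winning. The bound of [5], applied to any candidate or pair of candidates, shows that 99 securities are necessary. One Arrow-Debreu security for each state in which the first candidate loses gives a design with 200. We show that the optimum is 150.*

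To state our results, let $N$ be the number of states. The events of interest divide the states into *atoms*, classes of states that lie in exactly the same events. Let $s$ be the number of states outside a largest atom. Securities may have arbitrary real payoffs. Section 4 characterizes the sets of securities that are separable under every signal structure, and we then treat three design problems.

- In Section 5.2 we consider any $q$ events, not all trivial. The smallest always informative market has between
$$\min\{s,\lfloor (N-1)/2\rfloor\}\quad\text{and}\quad\min\{s,\lfloor (N+q)/2\rfloor\}$$
securities.

- In Section 5.3 we prove our main result. If the events partition the states into $r\ge2$ parts of sizes $n_1,\dots,n_r$, the smallest always informative market has exactly
$$\min\{s,\ \lfloor (N+r-3)/2\rfloor+\beta\}$$
securities. Here $\beta=1$ if the numbers $n_j-1$ can be split into two groups with equal sums, and $\beta=0$ otherwise. Taking $r=2$ sharpens the bound of [5] to the exact value $\min(|E|,|\bar E|)$. Taking $r=N$ gives the size of a complete market.

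- In Section 5.4 we require informativeness only when the traders' pooled signals identify the state, as assumed in [7, 10]. For every set of events, with no bound on the number of traders, the optimum becomes $(1+o(1))s/\log_2 s$. In Example 1 it lies between 22 and 31.

## 2 RELATED WORK

Aumann [1] and Geanakoplos and Polemarchakis [8] began the study of consensus among Bayesian agents, and the latter showed that a consensus may omit information the agents hold. Building on DeMarzo and Skiadas [6], Ostrovsky [10] identified separability as the condition under which strategic trade in a security aggregates information in every equilibrium. He also showed that Arrow-Debreu securities are separable.

The closest work is that of Chen et al. [5] (see also [12, Chapter 6]), whose definitions we use. The proof of their Theorem 4 combines an affine dependency among the payoffs inside $E$ with another outside $E$ to build a false consensus. Our lower bounds for always informative markets extend this idea. The improvement by one for a single event is a small step beyond their argument. Most of our work concerns several events and the matching constructions.

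Galanis and Mikhalishchev [7, Proposition 3] classified the *single* securities that are separable under all signal structures whose pooled signals identify the state. Apart from constants, these are Arrow-Debreu securities and three-valued securities whose highest and lowest payoffs each occur in one state. We use those securities as building blocks. Our characterization concerns sets of securities, which can be always separable even when their members are not.

We borrow three mathematical ideas. Splitting an affine dependency into two distributions is Radon's argument [11]. Showing by a dimension count that generic linear measurements suffice is a familiar method, used for example in phase retrieval [2]. The lower bound in Section 5.4 adapts the tensor construction from Sarkaria's proof of Tverberg's theorem [13], in the form given by Bárány and Onn [3].

## 3 THE MODEL

### 3.1 Traders and Securities

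There is a finite set $\Omega$ of $N$ states. A *signal structure* $\Pi=(\Pi_1,\dots,\Pi_n)$ is a finite list of partitions of $\Omega$, one per trader. In state $\omega$, trader $i$ observes the *signal* $\Pi_i(\omega)$, the part containing $\omega$. The sets $\Pi(\omega)=\bigcap_i\Pi_i(\omega)$ form the *join* of $\Pi$.

A security is a function $x:\Omega\to\mathbb R$, and a market offers securities $\mathbf X=(x_1,\dots,x_m)$. We write
$$V(\mathbf X)=\operatorname{span}(\mathbf 1,x_1,\dots,x_m),\qquad \dim\mathbf X=\dim V(\mathbf X)-1.$$
Thus $\dim\mathbf X$ is the dimension of the affine hull of the payoff vectors $\mathbf X(\omega)$. It is at most the number of linearly independent securities. We treat distributions as vectors in $\mathbb R^\Omega$, and write $f(S)=\sum_{\omega\in S}f(\omega)$ for any such vector.

Our results concern the properties of securities defined in Sections 4 and 5.1. The connection between these properties and trading in a market scoring rule is developed in [5, 10] and is not used in our proofs.

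### 3.2 Events of Interest

Let $\mathcal E$ be a set of events, at least one of which is neither $\emptyset$ nor $\Omega$. Let its atoms be $C_1,\dots,C_r$, with sizes $n_1\ge\dots\ge n_r$. Define
$$L=\operatorname{span}(\{\mathbf 1\}\cup\{\mathbf 1_E:E\in\mathcal E\}),\qquad q=\dim L-1,\qquad s=N-n_1 .$$
So $q$ counts the events after redundant ones are removed. We also set
$$W=L^\perp,\qquad D=\dim W=N-q-1.$$
For $S\subseteq\Omega$, let $W_S$ be the space of vectors in $W$ supported in $S$, and let
$$\nu(S)=\dim W_S=|S|-\dim(L|_S).$$

We call $\mathcal E$ *categorical* if $q=r-1$, that is, if $L$ contains every function that is constant on atoms. A single event is categorical. So is any partition of $\Omega$, and any chain of nested events, such as the thresholds of a numerical quantity.

## 4 AGGREGATION

Securities are separable if every possible consensus about their value is correct.

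**Definition 1** (Separability [5]). *Securities $\mathbf X$ are* non-separable *under $\Pi$ if there are a distribution $P$ and a vector $v$ such that $\mathrm E_P[\mathbf X\mid\Pi_i(\omega)]=v$ for every trader $i$ and every $\omega$ in the support of $P$, while $\mathrm E_P[\mathbf X\mid\Pi(\omega)]\ne v$ for some $\omega$ in that support. Otherwise they are* separable. *They are* always separable *if they are separable under every signal structure.*

This definition ranges over any number of traders with any partitions. We reduce it to one geometric configuration.

**Definition 2** (Obstruction). *An* obstruction *for $\mathbf X$ consists of four distributions $Q_1,\dots,Q_4$ with pairwise disjoint supports such that*
$$\mathrm E_{Q_i}[\mathbf X]=v+t_iw$$
*for some vectors $v$ and $w\neq0$ and some reals $t_1\le t_2<t_3\le t_4$.*

**Theorem 1.** *A set of securities is always separable if and only if it has no obstruction. If it has one, it is non-separable under a signal structure with two traders and two signals each.*

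*Proof.* Take an obstruction with supports $S_1,\dots,S_4$. By moving $v$ along the line we may assume $t_2<0<t_3$. Let $P$ be proportional to $\sum_iQ_i/|t_i|$. Trader 1 learns whether the state is in $S_1\cup S_3$, and trader 2 learns whether it is in $S_1\cup S_4$.

Up to a common positive factor, $\sum_{\omega\in S_i}P(\omega)(\mathbf X(\omega)-v)$ equals $-w$ for $i=1,2$ and $w$ for $i=3,4$. Each signal contains one support of each kind, so its conditional expectation is $v$. But $S_1$ is an element of the join, and its conditional expectation is $v+t_1w\ne v$.

Conversely, let $\Pi,P,v$ witness non-separability, and put
$$M(F)=\sum_{\omega\in F}P(\omega)(\mathbf X(\omega)-v).$$
Then $M$ vanishes on every signal, and hence on $\Omega$, but not on some intersection of signals. Intersecting those signals one at a time, we find sets $F,G$ with $M(F)=M(G)=0$ and $w:=M(F\cap G)\ne0$. Additivity gives
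$$M(F\setminus G)=M(G\setminus F)=-w,\qquad M(F\cap G)=M(\Omega\setminus(F\cup G))=w.$$
These four disjoint sets therefore have positive probability. Conditioning $P$ on them gives two means of the form $v+tw$ with $t<0$ and two with $t>0$. This is an obstruction. $\square$

A *dependency* of $\mathbf X$ is a nonzero vector orthogonal to $V(\mathbf X)$. Its entries sum to zero. Its positive and negative parts therefore normalize to two distributions with disjoint supports and the same expectation of $\mathbf X$. We call this expectation the dependency's *center*.

We will use two consequences of Theorem 1. The first is the mechanism behind the lower bound in [5]. The second covers the securities identified in [7, 10].

**Corollary 1.** *(a) If $\mathbf X$ is always separable, any two dependencies with disjoint supports have the same center.*

*(b) If each security in $\mathbf X$ is positive in at most one state and negative in at most one state, then $\mathbf X$ is always separable.*

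*Proof.* (a) Distinct centers give an obstruction with $t_1=t_2<t_3=t_4$.

(b) Suppose there is an obstruction, normalized so that $t_2<0<t_3$, and choose $j$ with $w_j\ne0$. Since the supports are disjoint, $x_j$ is above $v_j$ in at least two states and below $v_j$ in at least two states. The first is impossible if $v_j\ge0$, and the second if $v_j\le0$. $\square$

## 5 SECURITY DESIGN

We first develop a tool for lower bounds. We then apply it, together with a random construction, to general and to categorical sets of events. Finally we restrict the class of signal structures.

### 5.1 Informative Securities

Correct prices are useful only if the organizer can read the events' likelihoods from them.

**Definition 3** (Informativeness [5]). *Securities $\mathbf X$* distinguish *$\mathcal E$ under $\Pi$ if, whenever each of two distributions $P,P'$ is supported in some element of the join, $\mathrm E_P[\mathbf X]=\mathrm E_{P'}[\mathbf X]$ implies $P(E)=P'(E)$ for all $E\in\mathcal E$. They are* informative *on $\mathcal E$ under $\Pi$ if they are also separable under $\Pi$. They are* always informative *if this holds for every $\Pi$.*

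Let $\mu(\mathcal E)$ be the least number of securities in a market that is always informative on $\mathcal E$. Our lower bounds on $\mu$ hold for $\dim\mathbf X$, so they also bound the number of linearly independent securities.

**Proposition 1.** *Securities $\mathbf X$ are always informative on $\mathcal E$ if and only if they are always separable and $L\subseteq V(\mathbf X)$.*

*Proof.* If $L\subseteq V(\mathbf X)$, each $P(E)$ is an affine function of $\mathrm E_P[\mathbf X]$, so $\mathbf X$ distinguishes $\mathcal E$ under every $\Pi$.

If $\mathbf 1_E\notin V(\mathbf X)$ for some $E\in\mathcal E$, there is a dependency $f$ with $f(E)\ne0$. Let $P$ be uniform and $P'=P+\varepsilon f$ for small $\varepsilon>0$. These distributions show that $\mathbf X$ does not distinguish $\mathcal E$ when the join is $\{\Omega\}$. $\square$

The next lemma shows that a dependency inside one atom forces the designer to spend a security on every state outside that atom.

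**Lemma 1.** *If $\mathbf X$ is always informative on $\mathcal E$ and has a dependency supported in an atom $C$, then $\dim\mathbf X\ge N-|C|\ge s$.*

*Proof.* Let the dependency give distributions $Q_1,Q_2$ and center $c$. Summing over events in $\mathcal E$, define
$$\phi=\sum_{E\cap C=\emptyset}\mathbf 1_E+\sum_{E\supseteq C}(\mathbf 1-\mathbf 1_E).$$
This function is zero on $C$ and positive elsewhere. It lies in $V(\mathbf X)$ and has mean zero under $Q_1$. Hence $\phi(\omega)=\lambda(\mathbf X(\omega)-c)$ for some linear functional $\lambda$.

We claim that the vectors $\mathbf X(\omega)-c$ with $\omega\notin C$ are linearly independent. Suppose $\sum_{\omega\notin C}\alpha_\omega(\mathbf X(\omega)-c)=0$ with $\alpha\ne0$. Applying $\lambda$ shows that the positive and negative parts $\alpha^+,\alpha^-$ are both nonzero. Put
$$w=\sum_{\omega\notin C}\alpha^+_\omega(\mathbf X(\omega)-c)=\sum_{\omega\notin C}\alpha^-_\omega(\mathbf X(\omega)-c).$$
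Then $\lambda(w)>0$, so $w\neq 0$. Normalizing $\alpha^+$ and $\alpha^-$ gives two distributions outside $C$, with disjoint supports and means $c+tw$ and $c+t'w$, where $t,t'>0$. Together with $Q_1,Q_2$ they form an obstruction, contradicting Theorem 1.

Since $c$ lies in the affine hull of the payoff vectors, the claim gives $\dim\mathbf X\ge N-|C|$. $\square$

**Lemma 2.** *Let $h\in L$ take different values on different atoms. Let $S,T$ be disjoint sets with $h(\omega)\le h(\omega')$ for all $\omega\in S$ and $\omega'\in T$. If $\mathbf X$ is always informative on $\mathcal E$, then*
$$\dim\mathbf X\ge\min\{s,\ q+\nu(S),\ q+\nu(T)\}.$$

*Proof.* By Proposition 1, $V(\mathbf X)$ is spanned by $L$ and $k=\dim\mathbf X-q$ further functions. Suppose $k<\min\{\nu(S),\nu(T)\}$. Then each of $W_S$ and $W_T$ contains a dependency. By Corollary 1(a) their centers coincide, so their four distributions give $h$ the same expectation.

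For the two distributions on $S$ this expectation is at most $\max_Sh$. For the two on $T$ it is at least $\max_Sh$. Thus $h$ equals $\max_Sh$ throughout the support of the first dependency. That support lies in one atom, and Lemma 1 gives $\dim\mathbf X\ge s$. $\square$

Note that $S$ and $T$ may split an atom between them. This allows a nearly even division of the states even when every event is small.

### 5.2 Always Informative Securities

Our upper bounds compare two designs. One lists an Arrow-Debreu security for each state outside the largest atom. The other lists the events of interest and adds securities with random payoffs.

**Theorem 2.** *For every set of events $\mathcal E$ as in Section 3.2,*
$$\min\left\{s,\left\lfloor\frac{N-1}2\right\rfloor\right\}\le\mu(\mathcal E)\le\min\left\{s,\left\lfloor\frac{N+q}2\right\rfloor\right\}.$$

The proof uses standard facts about semialgebraic sets [4, Sections 2.8 and 9.3]. A semialgebraic map does not increase dimension. If its image has dimension at most $\delta$ and its fibers have dimension at most $e$, its domain has dimension at most $\delta+e$. A semialgebraic subset of $\mathbb R^M$ of dimension less than $M$ has measure zero.

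**Lemma 3.** *Let $Z\subseteq\Theta\times\mathbb R^M$ be semialgebraic, with $\Theta$ semialgebraic. If every fiber $Z_\theta\subseteq\mathbb R^M$ has codimension at least $c>\dim\Theta$, then $\bigcup_\theta Z_\theta$ has measure zero.*

*Proof.* The union is a projection of $Z$, and $\dim Z\le\dim\Theta+M-c<M$. $\square$

We now describe the random design. Choose $q$ events whose indicators, with $\mathbf 1$, span $L$. For a real $k\times N$ matrix $B$, let $\mathbf X_B$ consist of these indicators and the rows of $B$. Its dependencies are the nonzero vectors in $W\cap\ker B$. It is always informative as soon as it has no obstruction.

A *candidate* is a tuple $(a,b,Q_1,\dots,Q_4)$, where $a,b\in[0,1)$ and the $Q_i$ are distributions with pairwise disjoint supports $S_i$, such that both
$$f=Q_2-(1-a)Q_1-aQ_3,\qquad g=Q_3-(1-b)Q_4-bQ_2\tag{1}$$
lie in $W$. We say $B$ *admits* the candidate if $Bf=Bg=0$. Any obstruction for $\mathbf X_B$ yields a candidate that $B$ admits, by taking
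$$a=\frac{t_2-t_1}{t_3-t_1},\qquad b=\frac{t_4-t_3}{t_4-t_2}.$$

Every candidate satisfies
$$f(S_1)\ne0=g(S_1),\qquad f(S_4)=0\ne g(S_4).\tag{2}$$
So $f$ and $g$ are linearly independent, and the matrices admitting a given candidate form a subspace of codimension $2k$. Lemma 3 gives the following.

$(\ast)$ *If a semialgebraic family of candidates has dimension less than $2k$, almost every $B$ admits none of them.*

*Proof of Theorem 2.* For the lower bound, take a nontrivial event of $\mathcal E$, and let $E$ be that event or its complement, chosen so that $|E|\ge N/2$. Enumerate $\mathcal E$ as $E_1,E_2,\dots$ and let
$$h=-\mathbf 1_E+\varepsilon\sum_i2^i\mathbf 1_{E_i}.$$
For small $\varepsilon>0$, this function separates the atoms and is smaller on $E$ than on $\bar E$.

List the states in nondecreasing order of $h$. Let $S$ consist of the first $\lfloor(N-1)/2\rfloor$ states and $T$ of the rest. Since $S\subseteq E$, the nonzero function $\mathbf 1-\mathbf 1_E\in L$ vanishes on $S$. Hence $\dim(L|_S)\le q$ and $q+\nu(S)\ge|S|$. Also $q+\nu(T)\ge|T|-1\ge|S|$. Lemma 2 gives the lower bound.

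The $s$ securities $\mathbf 1_{\{\omega\}}$ with $\omega\notin C_1$ are always separable by Corollary 1(b). With $\mathbf 1$ they span all functions constant on $C_1$, which include $L$. So $\mu(\mathcal E)\le s$.

For the other upper bound we show that the candidates have dimension at most $D-1$. Fix supports $S_1,\dots,S_4$ for which a candidate exists. There are finitely many choices. To a candidate with these supports associate
$$u=\frac g{1-b}-\frac f{1-a}=Q_1-\gamma Q_2+\gamma Q_3-Q_4,\qquad\gamma=1+\frac a{1-a}+\frac b{1-b}.$$
Then $u\in W$, $u(S_1)=1$, and $u(S_4)=-1$. By (2) these two conditions are independent on $W$, so $u$ lies in an affine space of dimension $D-2$.

The vector $u$ determines $\gamma$ and all the $Q_i$, and then $a$ determines $b$. The map from candidates to pairs $(u,a)$ is thus injective, which proves the dimension bound.

By $(\ast)$, with $k=\lceil D/2\rceil$ almost every $\mathbf X_B$ is always informative. It has $q+\lceil D/2\rceil=\lfloor(N+q)/2\rfloor$ securities. $\square$

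The two bounds differ by at most $q/2+1$. They coincide when an atom contains more than half the states. When $q=o(N)$ they give $\mu(\mathcal E)=(1+o(1))\min\{s,N/2\}$.

### 5.3 Categorical Events

For categorical events we can close the gap. Let $d_j=n_j-1$. Set $\beta=1$ if some subcollection of $d_1,\dots,d_r$ sums to half their total, and $\beta=0$ otherwise.

**Theorem 3.** *If $\mathcal E$ is categorical with $r\ge2$ atoms, then*
$$\mu(\mathcal E)=\min\left\{N-n_1,\ \left\lfloor\frac{N+r-3}2\right\rfloor+\beta\right\}.$$

*Proof.* Here $W$ consists of the vectors that sum to zero on every atom. We have $D=\sum_jd_j$ and $s=q+D-d_1$, and $\nu(S)$ is $|S|$ minus the number of atoms that meet $S$. Put
$$k=\lfloor(D-1)/2\rfloor+\beta.$$
The claim is that $\mu(\mathcal E)=\min\{s,q+k\}$.

*Lower bound.* Every ordering of the atoms is induced by some $h\in L$.

If $\beta=1$, divide the atoms into two groups whose $d_j$ have equal sums, and let $S,T$ be the unions of the groups. Then $\nu(S)=\nu(T)=D/2=k$.

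If $\beta=0$, then $D\ge1$. List the states atom by atom. As a prefix of the list grows, $\nu$ rises from $0$ to $D$ in steps of at most one, so some prefix $S$ has $\nu(S)=k$. At most one atom meets both $S$ and its complement $T$. Hence $\nu(T)\ge D-1-k\ge k$.

In both cases Lemma 2 gives the lower bound.

*Upper bound.* Theorem 2 gives $\mu(\mathcal E)\le\min\{s,q+\lceil D/2\rceil\}$. This suffices if $\beta=1$. It also suffices if $d_1>D/2$, because then $s\le q+k$. Since $d_1=D/2$ implies $\beta=1$, we may assume that $\beta=0$ and $d_1<D/2$. Then
$$d_j\le k\text{ for all }j,\qquad 2k\ge D-2,\qquad\text{at least three }d_j\text{ are positive.}\tag{3}$$
We show that almost every $k\times N$ matrix $B$ admits no candidate.

Almost every $B$ is injective on each of the finitely many spaces $W_S$ of dimension at most $k$. We consider only such $B$, so that
$$\text{the support }S\text{ of any dependency of }\mathbf X_B\text{ has }\nu(S)\ge k+1\ge D/2.\tag{4}$$

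*Candidates with $a=b=0$.* If $B$ admits one, then $f$ and $g$ are dependencies with disjoint supports $S,T$. The atom $C_j$ contributes at most $d_j$ to $\nu(S)+\nu(T)$, and at most $d_j-1$ if it meets both sets. By (4), $\nu(S)+\nu(T)\ge D$, so no atom meets both. The $d_j$ of the atoms meeting $S$ then sum to at least $D/2$, and so do those of the other atoms. This contradicts $\beta=0$.

*A count for the remaining candidates.* Fix supports $S_1,\dots,S_4$ and values $a,b$ for which a candidate exists. Let
$$U=\{z\in\mathbb R^4:\ z_2=(1-a)z_1+az_3,\ \ z_3=(1-b)z_4+bz_2\}.$$
This is the two-dimensional space of affine functions evaluated at the four points
$$-\frac a{1-a}\ \le\ 0\ <\ 1\ \le\ \frac1{1-b}.$$
By (1), the condition $f,g\in W$ says that $(Q_1(C_j),\dots,Q_4(C_j))\in U$ for every $j$.

Let $J$ index the atoms that meet $\bigcup_iS_i$. For $j\in J$, let $e_j$ be the number of supports that $C_j$ meets. Let $U_j\subseteq U$ consist of the vectors that vanish in every coordinate $i$ with $S_i\cap C_j=\emptyset$. Since a candidate exists, $U_j\ne0$. Since $(1,1,1,1)\in U$, we have $\dim U_j=2$ if $e_j=4$ and $\dim U_j=1$ otherwise.

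Call $C_j$ *wide* if $e_j\ge3$ and *narrow* otherwise. A nonzero affine function has at most one root. So a narrow atom has $e_j=2$, and either $a=0$ and it misses $S_1\cup S_2$, or $b=0$ and it misses $S_3\cup S_4$.

Let $Y$ be the space of vectors $y$ supported in $\bigcup_iS_i$ such that $(y(S_i\cap C_j))_{i=1}^4\in U$ for every $j$. It is a direct sum over the atoms in $J$, and $C_j$ contributes dimension at most $n_j-e_j+\dim U_j$. Therefore
$$\dim Y\le\sum_{j\text{ wide}}(d_j-1)+\sum_{j\text{ narrow}}d_j.\tag{5}$$

The candidate is determined by $y=Q_1+\dots+Q_4\in Y$, which satisfies $y(S_i)=1$ for all $i$. The map $y\mapsto(y(S_i))_{i=1}^4$ sends $Y$ onto $\sum_{j\in J}U_j$. This image contains $(1,1,1,1)$. It also contains a nonzero vector with a zero coordinate, since every $U_j$ does. So the image is all of $U$. It follows that the candidates with these supports and these $a,b$ have dimension at most $\dim Y-2$.

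We now keep the supports fixed and let $a,b$ vary.

*Candidates with $a,b>0$.* Every atom in $J$ is wide, and so has $d_j\ge2$. By (3) and (5),
$$\dim Y\le\sum_{j:\,d_j\ge1}(d_j-1)\le D-3.$$
With the two parameters $a,b$, this family has dimension at most $(D-3)-2+2=D-3$.

*Candidates with $a=0<b$.* Here $f=Q_2-Q_1$. If $S_1\cup S_2$ lies in one atom, then $\nu(S_1\cup S_2)\le k$ by (3), and (4) shows that $B$ does not admit the candidate. Otherwise at least two atoms meet $S_1\cup S_2$. They are wide because $b>0$, so $\dim Y\le D-2$ by (5). With the one parameter $b$, this family has dimension at most $(D-2)-2+1=D-3$. The case $b=0<a$ is symmetric.

There are finitely many families, and $D-3<2k$ by (3). By $(\ast)$, almost every $B$ admits no candidate. The $q+k$ securities $\mathbf X_B$ are then always informative. $\square$

The proof shows that one of our two designs is optimal for every categorical set. In Example 1, two event securities and 148 securities with independent Gaussian payoffs form an optimal market with probability one.

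**Corollary 2.** *For any event $E\neq\emptyset,\Omega$, we have $\mu(\{E\})=\min(|E|,|\bar E|)$.*

*Proof.* Take $r=2$ in Theorem 3. Then $s=n_2$, and $\beta=1$ exactly when $n_1=n_2$. In either case $\lfloor(N-1)/2\rfloor+\beta\ge n_2$. $\square$

**Corollary 3.** *Computing $\mu(\mathcal E)$ for a partition whose part sizes are given in binary is NP-hard.*

*Proof.* The NP-complete problem PARTITION [9] asks whether positive integers $d_1,\dots,d_r$ with sum $D$ split into two groups of equal sum. Instances with $D$ odd or with some $d_j\ge D/2$ are trivial. For any other instance set $n_j=d_j+1$. Then $s>q+D/2$, so Theorem 3 gives $\mu(\mathcal E)=q+D/2-1+\beta$, which reveals $\beta$. $\square$

The hardness depends on the binary encoding, since dynamic programming computes $\beta$ in time polynomial in $N$.

Theorem 3 shows that the term $q/2$ in Theorem 2 is needed, since for categorical events the upper bound is within one of the optimum. For other sets, additional events can cost nothing.

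**Corollary 4.** *If an involution $\tau$ of $\Omega$ maps every event of $\mathcal E$ onto its complement, then $\mu(\mathcal E)=N/2$.*

*Proof.* Every event has $N/2$ states, so Corollary 2 gives the lower bound. The involution has no fixed point. Offer one security $\mathbf 1_{\{\omega\}}-\mathbf 1_{\{\tau\omega\}}$ for each of its $N/2$ orbits. These are always separable by Corollary 1(b). Their span contains $\mathbf 1_E-\mathbf 1_{\bar E}$ for each $E\in\mathcal E$, so Proposition 1 applies. $\square$

For example, consider a two-candidate election decided by a weighted majority of $p$ regions, with no ties and one state per vector of regional results. Forecasting the winner takes exactly $2^{p-1}$ securities. The same number suffices for the winner together with all $p$ regional results, since reversing every region complements each of these events.

### 5.4 Revealing Signal Structures

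The lower bounds above, like that of [5], use signal structures in which the traders together may remain uncertain about the state. We now measure how much this matters.

Call $\Pi$ *revealing* if its join consists of singletons. Let $\mu_0(\mathcal E)$ be the least number of securities that are informative on $\mathcal E$ under every revealing signal structure, with any finite number of traders. Under these structures, distinguishing $\mathcal E$ means only that states in different atoms have different payoff vectors. One security suffices for a *known* revealing structure [5, Theorem 5]. When the structure is unknown, the saving is only a logarithmic factor.

**Theorem 4.** *For every set of events with $s\ge2$,*
$$\frac{s+1}{\lceil\log_2(s+1)\rceil+1}-1\ \le\ \mu_0(\mathcal E)\ \le\ \frac{s-1}{\log_2(s+1)-1}+2.$$
*In particular, $\mu_0(\mathcal E)=(1+o(1))s/\log_2s$ as $s\to\infty$, uniformly over state spaces and sets of events.*

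*Proof. Lower bound.* Let $\mathbf X$ consist of $m$ securities that are informative under every revealing structure.

At most one payoff vector occurs in more than one state. Otherwise there are four states with
$$\mathbf X(\omega_1)=\mathbf X(\omega_2)\ne\mathbf X(\omega_3)=\mathbf X(\omega_4).$$
Give one trader the signals $\{\omega_1,\omega_3\},\{\omega_2,\omega_4\}$ and another the signals $\{\omega_1,\omega_4\},\{\omega_2,\omega_3\}$, with all remaining states as singletons. This structure is revealing, and the uniform distribution on the four states witnesses non-separability.

States with equal payoff vectors lie in one atom. So there is a set $R$ of $N-n_1+1=s+1$ states with distinct payoff vectors. Let $t=\lceil\log_2(s+1)\rceil+1$. Give the states of $R$ distinct labels $\sigma(\omega)\in\{-1,1\}^t$, all with first coordinate $1$.

Suppose $s+1>t(m+1)$. Then there is a nonzero $\alpha\in\mathbb R^R$ with
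$$\sum_{\omega\in R}\alpha_\omega\,\sigma(\omega)\otimes(1,\mathbf X(\omega))=0.$$
Let $P$ be proportional to $|\alpha|$, and let $R'$ be its support. Each tensor is nonzero, so $|R'|\ge2$. Relabel $\omega\in R'$ by $\sigma'(\omega)=\operatorname{sign}(\alpha_\omega)\sigma(\omega)$. The new labels are distinct, because no two original labels are equal or opposite.

Let trader $i\in\{1,\dots,t\}$ partition $R'$ according to $\sigma'_i$, with all other states as singletons. This structure is revealing. For each $i$,
$$\sum_{\omega\in R'}P(\omega)\,\sigma'_i(\omega)\,(1,\mathbf X(\omega))=0.$$
Thus trader $i$'s two signals in $R'$ each have probability $1/2$ and have the same conditional expectation, which must be $v=\mathrm E_P[\mathbf X]$. Since $\mathbf X$ is not constant on $R'$, the securities are non-separable. This contradiction proves $s+1\le t(m+1)$.

*Upper bound.* For $\ell>1$ let
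$$\psi(\ell)=\frac{\ell-1}{\log_2(\ell+1)-1}.$$
The denominator is concave and vanishes at $\ell=1$, so $\psi$ is nondecreasing. Take $m=\lfloor\psi(s)\rfloor+2$. Set $\mathbf X=0$ on $C_1$. We show that almost every choice of the other $s$ payoff vectors in $\mathbb R^m$ works. We may assume that they are distinct and nonzero, so that $\mathbf X$ distinguishes $\mathcal E$.

Suppose a revealing $\Pi$, a distribution $P$, and a vector $v$ witness non-separability. Then $\mathbf X$ is not constant on the support of $P$. Let $R$ now be the part of that support outside $C_1$, and let $\ell=|R|\ge1$.

If $R=\{\omega\}$, the support also contains some $\omega'\in C_1$, and some trader separates $\omega$ from $\omega'$. That trader's expectation is zero at $\omega'$ and nonzero at $\omega$, which is impossible. So $\ell\ge2$.

Consider the indicator vectors of the sets $F\cap R$, as $F$ ranges over all signals of all traders. Choose from among them a basis of their span, and make it the rows of a $\rho\times\ell$ matrix $H$. The columns of $H$ are nonzero, because every state lies in a signal. They are distinct, because $\Pi$ is revealing. As $H$ has entries $0$ and $1$, we get $\rho\ge\log_2(\ell+1)$.

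Every signal $F$ satisfies
$$\sum_{\omega\in F\cap R}P(\omega)\mathbf X(\omega)=P(F)\,v.$$
Let $p$ be $P$ conditioned on $R$, and let $X_R$ be the $\ell\times m$ matrix of payoffs on $R$. Every row of $H\operatorname{diag}(p)X_R$ is then a multiple of $v$, so
$$\operatorname{rank}\big(H\operatorname{diag}(p)X_R\big)\le1.\tag{6}$$

Fix $R$, $H$, and a positive $p$. The map from payoffs to $H\operatorname{diag}(p)X_R$ is a linear surjection onto the $\rho\times m$ matrices. Those of rank at most one have dimension $\rho+m-1$. So the payoffs satisfying (6) have codimension
$$(\rho-1)(m-1)>(\log_2(\ell+1)-1)\,\psi(\ell)=\ell-1.$$
The vector $p$ ranges over a set of dimension $\ell-1$. By Lemma 3, the payoffs satisfying (6) for some $p$ have measure zero. There are finitely many pairs $(R,H)$, so almost every choice of payoffs is separable under all revealing structures. $\square$

## 6 CONCLUSION

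Separability under every signal structure is equivalent to the absence of one configuration of four distributions. This gives the exact size of the smallest always informative market for categorical events, and the size to within $q/2+1$ for any $q$ events. If the traders are known to identify the state jointly, the optimum falls to $(1+o(1))s/\log_2s$.

We have not found an exact formula for all non-categorical sets of events. Theorem 3 and Corollary 4 show that their optimum depends on more than the number of events, since it can lie near either bound of Theorem 2. Our random designs also use arbitrary real payoffs and rely on exact prices. It remains to determine how many more securities are needed when payoffs must be zero or one, or when traders agree only approximately.
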